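# Universal scaling in a one-dimensional repulsive Mean Field Game: a variational proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnemain, Gobron and Ullmo predicted that agents on the line, with a quadratic control cost and a linear local repulsion, spread as an inverted parabola of width proportional to $t^{2/3}$ at times far from both ends of a long game. We prove this by completing a square in the action. The initial distribution needs only a finite second moment, the terminal cost is bounded independently of the horizon, and noise is allowed. The rescaled density converges at each intermediate time in $L^p$, $1\le p<\infty$, and the velocity converges in mean square after a time average. Without noise, which is the regime where the prediction was derived, the density converges uniformly and the time average can be dropped. No free boundary or elliptic regularity theory is used.

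---

A Mean Field Game describes many agents, each optimizing against the distribution of all the others [1]. Here an agent moves on the line according to $dX=a\,dt+\sigma\,dW$, with $\sigma\ge0$. It pays $\frac{\mu}{2}a^2+|g|\,m(t,X)$ per unit time, where $m$ is the density of agents, $\mu>0$ and $g<0$. At the horizon $T$ it pays $c_T(X)$. The density and the value function $u$ obey

$$\partial_t m+\partial_x(ma)=\tfrac{\sigma^2}{2}\,\partial_x^2m, \tag{1}$$

$$\partial_t u-\tfrac1{2\mu}(\partial_xu)^2+\tfrac{\sigma^2}{2}\,\partial_x^2u=g\,m,\qquad a=-\partial_xu/\mu, \tag{2}$$

with $m(0)=m_0$ and $u(T)=c_T$.

Confined repulsive games typically spend most of a long horizon near a stationary state [2]. On the line the agents keep spreading, and Bonnemain, Gobron and Ullmo [3] found that this state is replaced by

$$m_*(t,x)=\frac{3\,(z^2-x^2)_+}{4z^3},\qquad a_*(t,x)=\frac{2x}{3t},\qquad z(t)=3\Big(\frac{|g|}{4\mu}\Big)^{1/3}t^{2/3}. \tag{3}$$

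They observed this law numerically, for localized initial data and small terminal costs. They explained it in the Thomas–Fermi approximation, which is the system with $\sigma=0$. A hodograph transform leads there to an electrostatic problem whose monopole term gives (3). The other terms are not estimated.

The closest rigorous result is due to Muñoz [4]. For $\sigma=0$ and any coupling $m^\theta$, he proves convergence to the self-similar solution in all $L^p$ norms, including weighted norms of the derivatives of $u$. He assumes that $m_0^\theta$ is a strictly concave bump, and that either the final density is prescribed or the terminal cost is of order $Tm^\theta$. His proof combines a Lyapunov functional with sharp Lagrangian and Hölder estimates, and rests on the free boundary theory of Cardaliaguet, Muñoz and Porretta [5]. We keep to the coupling and boundary conditions of [3], so neither result contains the other. A related weak noise limit, between two Dirac masses, is known for the KPZ equation; see Lin and Tsai [6] and the references there.

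Our proof uses only the definition of a Nash equilibrium. A *flow* is a distributional solution $(m,a)$ of (1) on $[0,T]$ such that $m(t)$ is a weakly continuous family of probability measures, $m(0)$ has a finite second moment, and $\iint(ma^2+m^2)<\infty$. A flow $(m,a)$ starting from $m_0$ is an *equilibrium* if it minimizes the mean cost of an agent facing $m$,

$$\iint\tilde m\Big(\frac\mu2\tilde a^2+|g|\,m\Big)dx\,dt+\int c_T\,\tilde m(T), \tag{4}$$

among all flows $(\tilde m,\tilde a)$ starting from $m_0$.

This includes the solutions of (1)–(2) with $m\in L^2$, $u$ bounded and continuous, and $\partial_xu$ bounded. Indeed, test the equation of $\tilde m$ against mollifications of $u$ and use (2). In the limit, (4) equals $\int u(0)\,m_0+\frac\mu2\iint\tilde m(\tilde a-a)^2$.

**Theorem.** *Fix $\mu>0$, $g<0$ and $B<\infty$. Let $(m,a)$ be an equilibrium whose data satisfy*

$$\sigma+\int x^2m_0+\sup|c_T|\le B,$$

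*and let $e(t)=t^{2/3}\int m\,(a-a_*)^2dx$ be the velocity error in its natural scale. The following limits hold as $t\to\infty$ and $T/t\to\infty$, uniformly over all such equilibria.*

*(i) For every $1\le p<\infty$,*

$$\frac{\|m(t)-m_*(t)\|_{L^p}}{\|m_*(t)\|_{L^p}}\to0,\qquad \frac1t\int_t^{2t}e(s)\,ds\to0 .$$

*(ii) If $\sigma=0$, the first limit also holds for $p=\infty$. Moreover $e$, a priori defined for almost every time, has a continuous version on $[4,T/4]$, and $e(t)\to0$.*

The idea is to compare the equilibrium with the parabola that comes to rest at time $T$. The action is then a constant plus a nonnegative distance to this parabola, with no boundary term at $T$. One competitor shows that the time integral of this distance stays bounded. Since the action accumulated up to time $t$ is of order $t^{1/3}$, the relative error vanishes on average. The last two sections pass from averages to fixed times.

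### *Variational representation*

By a choice of units of length and cost we take $\mu=|g|=1$. Constants $C$ depend only on $B$ and on the original $\mu$ and $g$. For a flow, set

$$K=\frac12\int ma^2,\qquad V=\frac12\int m^2,\qquad I=\int x^2m,\qquad A[m]=\int_0^T(K+V)\,dt .$$

Since $\frac12\tilde m^2-\frac12m^2=m(\tilde m-m)+\frac12(\tilde m-m)^2$, the minimality of (4) says that

$$A[\tilde m]-A[m]+\int c_T\,\big(\tilde m(T)-m(T)\big)\ \ge\ \frac12\iint(\tilde m-m)^2 \tag{5}$$

for the equilibrium $m$ and every flow $\tilde m$ starting from $m_0$. This is the variational principle of Lasry and Lions [1], with its remainder.

Every flow satisfies $\dot I=2\int xam+\sigma^2$, as one sees by testing (1) against truncations of $x^2$ and using Gronwall's lemma. Hence, for any smooth $b(t)$,

$$\frac12\int m(a-bx)^2=K-\frac12\frac{d}{dt}(bI)+\frac12(\dot b+b^2)I+\frac{\sigma^2b}2 . \tag{6}$$

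Taking $b=1/(t+\frac12)$ and integrating over $[0,1]$ controls the initial transient:

$$\frac13I(1)\le\int_0^1K\,dt+I(0)+\sigma^2 . \tag{7}$$

### *Stopped parabola and completion of the square*

Define $Z(t)$ on $[0,T]$ as the cycloid

$$Z=\Big(\frac{12T^2}{\pi^2}\Big)^{1/3}\sin^2\vartheta,\qquad t=\frac T\pi\,(2\vartheta-\sin2\vartheta),\qquad 0\le\vartheta\le\frac\pi2 .$$

It satisfies $\ddot Z=-3/(2Z^2)$, $Z(0)=0$ and $\dot Z(T)=0$. Put

$$\beta=\frac{\dot Z}{Z},\qquad P=\frac{3(Z^2-x^2)}{4Z^3},\qquad M=P_+ .$$

The density $M$ is transported by the velocity $\beta x$. Such parabolic solutions are known; see [6,7].

We have $z^{3/2}=\frac{3\sqrt3}2t$ and $\frac d{dt}Z^{3/2}=\frac{3\sqrt3}2\cos\vartheta$. Thus $Z^{3/2}$ is concave, and $Z/z$ decreases from $1$ to $(4/3\pi)^{2/3}>\frac12$. As $\vartheta$ depends only on $t/T$,

$$\frac z2\le Z\le z,\qquad 0\le\beta\le\frac2{3t},\qquad\text{and}\qquad \frac Zz\to1,\quad t\beta\to\frac23\quad\text{as }\frac tT\to0 . \tag{8}$$

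We measure the distance from a flow to this parabola by a sum of three nonnegative terms,

$$D[m](t)=\int\Big[\frac12m(a-\beta x)^2+\frac12(m-M)^2+(M-P)\,m\Big]dx .$$

The last two form the relative entropy of the porous medium equation [8]. The Lyapunov functional of [4] is the analogous *difference* of kinetic and entropy terms, taken relative to (3).

Since $\int M^2=3/(5Z)$,

$$\int\Big[\frac12(m-M)^2+(M-P)\,m\Big]dx=V+\frac{3I}{4Z^3}-\frac9{20Z}. \tag{9}$$

Add (6) with $b=\beta$. The terms proportional to $I$ cancel, because $\dot\beta+\beta^2=-3/(2Z^3)$. Integrating over $[1,T]$ and using $\beta(T)=0$, we find for every flow

$$A[m]=\Lambda+\int_1^TD[m]\,dt+\Big\{\int_0^1(K+V)\,dt-\frac12\beta(1)I(1)\Big\}. \tag{10}$$

Here $\Lambda=\int_1^T\big(\frac9{20Z}-\frac{\sigma^2\beta}2\big)dt$ does not depend on the flow. For the equilibrium, the brace is at least $-C$, by (7) and $\beta(1)\le\frac23$.

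For the competitor, let $G_t$ be the centered Gaussian law of variance $\sigma^2t$, and set

$$\hat m=G_t*M,\qquad \hat m\hat a=G_t*(\beta xM).$$

This is a flow starting from $\delta_0$. By Jensen's inequality, convolving density and current with a probability measure increases neither $K$ nor $V$. So $\hat m$ has $K+V\le Ct^{-2/3}$, and its brace in (10) is at most $C$.

Convolving once more, with $m_0$, gives a flow starting from $m_0$ with action at most $A[\hat m]$. Hence (5) gives $A[m]\le A[\hat m]+2\sup|c_T|$. Applying (10) to both sides,

$$\int_1^TD[m]\,dt\ \le\ C+\int_1^TD[\hat m]\,dt\ \le\ C. \tag{11}$$

If $\sigma=0$ the last inequality is immediate, since $D[\hat m]=0$. For $\sigma>0$ it follows from the next computation, which involves explicit functions only.

### *Contribution of the noise*

Let $\ell=\sigma\sqrt t$. The quantity (9) vanishes for $M$. Passing to $\hat m$ increases $I$ by $\ell^2$, and $\frac3{4Z^3}=\frac12\int(\partial_xM)^2$. By Plancherel's formula, the value of (9) for $\hat m$ is therefore

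$$\frac1{4\pi}\int|\mathcal FM(\xi)|^2\big(e^{-\ell^2\xi^2}-1+\ell^2\xi^2\big)\,d\xi\ \le\ \frac{C\ell^3}{Z^4}.$$

We used $|\mathcal FM|\le6/(Z\xi)^2$, which holds because the measure $\partial_x^2M$ has total variation $6/Z^2$.

For the kinetic term, $xG_t=-\ell^2\partial_xG_t$ gives $\hat a-\beta x=\beta\ell^2S$, where $S=\partial_x\hat m/\hat m$. The derivative may be placed on either factor of the convolution, so Jensen's inequality gives both

$$\int|S|^{3/2}\hat m\le\int\Big|\frac{\partial_xM}M\Big|^{3/2}M\le\frac C{Z^{3/2}},\qquad \int|S|^3\hat m\le\int\Big|\frac{\partial_xG_t}{G_t}\Big|^3G_t\le\frac C{\ell^3}.$$

By Hölder's inequality, $\int S^2\hat m\le C/(Z\ell)$. With (8) we obtain

$$D[\hat m]\le C\ell^3\big(Z^{-4}+\beta^2Z^{-1}\big)\le C\sigma^3t^{-7/6}.$$

This is integrable on $[1,\infty)$, so (11) holds for every $\sigma\ge0$.

### *Scaling and convergence at fixed time*

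Let $\tau\in[4,T/4]$ be the time of observation, and put $\varepsilon=\tau^{-1/6}$. From now on, replace $m$ and $a$ by

$$\tau^{2/3}m(\tau t,\tau^{2/3}x),\qquad \tau^{1/3}a(\tau t,\tau^{2/3}x).$$

This is an equilibrium with horizon $T/\tau$ and noise $\sigma\varepsilon$, all costs being multiplied by $\varepsilon^2$. The pair (3) is unchanged, $Z$ becomes the cycloid of the new horizon, and the time of observation becomes $1$. From (11), (9) and $K\le2D+\beta^2I$ we get

$$\int_{1/4}^4D\,dt\le C\varepsilon^2,\qquad\int_{1/4}^4(K+V+I)\,dt\le C . \tag{12}$$

By (8), $\beta\to2/(3t)$ uniformly on $[\frac12,2]$, so (12) proves the velocity statement in (i). Also $M(1)\to m_*(1)$ in every $L^p$, $1\le p\le\infty$. It remains to estimate $f=m-M$ at time $1$.

To do so we compare the equilibrium with its own deformations, following an idea of Brenier adapted to these games in [9,10]. Move the agent at $(t,x)$ to $(\phi(t),\lambda(t)x+\gamma(t))$, where $\dot\phi,\lambda>0$ and the map is the identity for $t$ outside a compact subset of $(\frac14,4)$.

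By the chain rule, the new density is $m/\lambda$, the new velocity is $(\lambda a+\dot\lambda x+\dot\gamma)/\dot\phi$, and the variance of the noise is multiplied by $\lambda^2/\dot\phi$. If $\lambda^2=\dot\phi$, or if $\sigma=0$, we thus obtain a flow with the same endpoints. Its action is

$$\iint\Big[\frac m{2\dot\phi}\big(\lambda a+\dot\lambda x+\dot\gamma\big)^2+\frac{\dot\phi}{2\lambda}\,m^2\Big]dx\,dt . \tag{13}$$

Fix $\zeta\in C_c^\infty(\frac14,4)$ equal to $1$ near $[\frac12,2]$, and take $\phi=t+h\zeta$, $\lambda=\dot\phi^{1/2}$, $\gamma=k\zeta$. For small $(h,k)$, (13) is a smooth function of $(h,k)$, with second derivatives bounded by $C$ thanks to (12). By (5) it is minimal at the origin, so it exceeds $A[m]$ by at most $C(h^2+k^2)$. On the strip $\Sigma=(\frac12,2)\times\mathbb R$, (5) then gives

$$\iint_\Sigma|m(t-h,x-k)-m(t,x)|^2\le C(h^2+k^2).$$

Together with (12), and with $\nabla=(\partial_t,\partial_x)$, this shows that

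$$\|f\|_{L^2(\Sigma)}\le C\varepsilon,\qquad\|\nabla f\|_{L^2(\Sigma)}\le C . \tag{14}$$

Integrating the derivative of $f^2$ along lines parallel to the axes in $\Sigma$ yields

$$\int\sup_tf^2\,dx+\int\sup_xf^2\,dt\le C\iint_\Sigma\big(f^2+|f|\,|\nabla f|\big)\le C\varepsilon . \tag{15}$$

In particular $\|f(t)\|_{L^2}^2\le C\varepsilon$ for almost every $t\in(\frac12,2)$, and by weak continuity for every such $t$.

The trace embedding $H^1(\Sigma)\to H^{1/2}(\mathbb R)\subset L^q(\mathbb R)$ bounds $f(1)$ in $L^q$ for each $2\le q<\infty$. Since $m$ and $M$ have equal mass and $f\ge0$ outside $[-Z,Z]$, we also have $\|f(1)\|_{L^1}=2\int f_-(1)\le C\|f(1)\|_{L^2}$. Interpolation gives $f(1)\to0$ in $L^p$ for $1\le p<\infty$. This proves (i).

### *Thomas–Fermi regime*

Let $\sigma=0$. As in [11], we encode the flow by the single function $N(t,x)=\int_{-\infty}^xm$, whose gradient is $(-ma,m)$. It is continuous on $\Sigma$, since $m(t)$ is weakly continuous and has no atoms there. For $k>0$ consider the sliding average

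$$m_k(t,x)=\frac{N(t,x+k)-N(t,x)}k .$$

*On any closed rectangle $Q\subset\Sigma$, the extrema of $m_k$ are attained on $\partial Q$.* This follows from the translation argument of Hilbert–Haar theory [12]. Let $c=\max_{\partial Q}m_k$, and set

$$N^\sharp(t,x)=N(t,x+k)-kc,\qquad w=(N^\sharp-N)_+\mathbf 1_Q .$$

The function $w$ is continuous and belongs to $W^{1,1}$, because it vanishes on $\partial Q$. The gradients of $N+w$ and $N^\sharp-w$ are those of $N$ and $N^\sharp$, exchanged on $\{w>0\}$. They therefore define two flows, with the endpoints of $m$ and of its translate respectively, whose actions add up to $2A[m]$.

By (5) and the translation invariance of $A$, neither action is below $A[m]$. Both thus equal $A[m]$, and (5) forces $\partial_xw=0$. Hence $w=0$, that is, $m_k\le c$ on $Q$. For the minimum, take $c=\min_{\partial Q}m_k$ and $w=\min(N^\sharp-N,0)\mathbf 1_Q$.

We now use Lebesgue's device of choosing a good contour, which also serves in [5] to prove continuity of the density. Let $M_k$ be the sliding average of $M$. The continuous function $f_k=m_k-M_k$ satisfies (14), hence (15), uniformly in $k$.

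Given $x_0$ and $0<r\le\frac14$, (15) provides four lines, one on each side of $(1,x_0)$ and within distance $r$ of it, on which $f_k^2\le C\varepsilon/r$. Apply the maximum principle to the rectangle they enclose. As $M_k$ is $C$-Lipschitz on $\Sigma$,

$$|f_k(1,x_0)|\le C\big(r+\sqrt{\varepsilon/r}\,\big).$$

Taking $r=\varepsilon^{1/3}/4$ and letting $k\to0$ gives $\|f(1)\|_{L^\infty}\le C\varepsilon^{1/3}$, which is the uniform convergence.

For the velocity, note that $\phi$ and $\lambda$ can now be varied independently. Stationarity of (13) gives the energy and virial identities, in the sense of distributions:

$$K-V=E,\qquad \ddot I=4K-2V .$$

The constant $E$ is bounded by (12). By (14) and (15), $V$ is bounded in $H^1(\frac12,2)$, and so is $K=V+E$. Then $\ddot I$ is bounded, and (12) bounds $I$ and $\dot I$. It follows that

$$\kappa(t)=\int m(a-\beta x)^2=2K-\beta\dot I+\beta^2I$$

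is bounded in $H^1(\frac12,2)\subset C^{1/2}$. It is nonnegative, and its integral is at most $C\varepsilon^2$. Averaging its continuous version over $[1,1+r]$ gives $\kappa(1)\le C(\varepsilon^2/r+\sqrt r\,)$. With $r=\varepsilon^{4/3}$, and by (8),

$$e(\tau)\le2\kappa(1)+2\big(\beta(1)-\tfrac23\big)^2I(1)\to0 .$$

This proves (ii). ∎

In summary, the law (3) is universal because an initial distribution of finite second moment, a bounded terminal cost and a fixed noise each contribute a bounded amount to (11), whereas the action at time scale $t$ grows like $t^{1/3}$. In the Thomas–Fermi regime this yields both the density and the velocity found in [3], at fixed intermediate times. With noise it justifies the Thomas–Fermi approximation in the sense of (i). We do not claim the stronger convergence (ii) for $\sigma>0$.

---

[1] J.-M. Lasry and P.-L. Lions, *Mean field games*, Japanese Journal of Mathematics **2**, 229 (2007).

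[2] P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, SIAM J. Control Optim. **51**, 3558 (2013).

[3] T. Bonnemain, T. Gobron and D. Ullmo, *Universal behavior in non stationary Mean Field Games*, arXiv:1907.05374.

[4] S. Muñoz, *Self-similar intermediate asymptotics for first-order mean field games*, arXiv:2404.02623.

[5] P. Cardaliaguet, S. Muñoz and A. Porretta, *Free boundary regularity and support propagation in mean field games and optimal transport*, arXiv:2308.00314.

[6] Y. Lin and L.-C. Tsai, *A lower-tail limit in the weak noise theory*, arXiv:2210.05629.

[7] T. Bonnemain, T. Gobron and D. Ullmo, *Schrödinger approach to Mean Field Games with negative coordination*, SciPost Phys. **9**, 059 (2020).

[8] J. A. Carrillo and G. Toscani, Indiana Univ. Math. J. **49**, 113 (2000).

[9] A. Prosinski and F. Santambrogio, *Global-in-time regularity via duality for congestion-penalized Mean Field Games*, arXiv:1603.09581.

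[10] P. J. Graber and A. R. Mészáros, *Sobolev regularity for first order Mean Field Games*, arXiv:1708.06190.

[11] T. Bakaryan, R. Ferreira and D. Gomes, *A potential approach for planning mean-field games in one dimension*, arXiv:2104.12148.

[12] E. Giusti, *Direct Methods in the Calculus of Variations* (World Scientific, 2003), Chap. 1.
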